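# When the Clusters Freeze: A Sharp Threshold for Clustered Compositional Embeddings

Claude

*Autonomous unpublished manuscript*

## Abstract

Clustered Compositional Embeddings (CCE) train an embedding table in compressed form by alternating $k$-means with a fresh Count Sketch. The convergence proof of Tsang and Ahle (2023) covers a dense variant that never clusters. We analyze the algorithm that does cluster, and ask how large its codebook must be.

For least squares with $n$ equally frequent IDs and bounded embeddings of width $d$, the worst-case threshold is $k=n^{d/(d+2)}$. Above it, CCE converges at the dense rate to error $\tilde O\big((n/k^{1+2/d})^{(d+2)/(d+4)}\big)$, and this exponent is optimal. Below it, CCE can learn almost nothing for $\exp(n^{\Omega(1)})$ rounds, on tables that post-training quantization stores exactly. We also prove failure from a random initialization, for small codebooks and for wide tables.

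## 1 Introduction

Recommendation systems keep a vector for every user and item, and these tables often outgrow the memory available for training. Clustering a trained table shrinks it well. If its rows lie in the unit ball of $\mathbb R^d$, then $k$ code words give mean squared error $O(k^{-2/d})$, however many rows there are. But the full table has to be trained first.

CCE tries to skip that step. Each ID is represented by its cluster's code word plus an entry of a randomly hashed helper table. Both tables are trained, the resulting vectors are clustered again, and the helper gets a new hash function. The hope is to arrive at the codebook that post-training clustering would have found. This raises a basic question: *is a codebook that is large enough to store a table also large enough for CCE to learn it?*

It is not. A helper entry averages the residuals of $n/k$ unrelated IDs, so it moves each of them by about $\sqrt{k/n}$. Code words that fill the ball are about $k^{-1/d}$ apart. These lengths agree at $k=n^{d/(d+2)}$, and we prove that the behavior of CCE changes there.

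*What makes this difficult?* An ID's own residual accounts for only about $k/n$ of its movement, so the step is nearly all noise. The centers are chosen after the sketch is seen, so rounding might cancel this weak signal. Treating the rounding as adversarial only proves convergence above $n^{d/(d+1)}$. In the other direction, $k$-means may move a center from anywhere to anywhere, so local stability does not show that the algorithm is stuck.

We prove the following.

- **A sharp threshold and error floor.** Theorem 1 determines both exponents, in the worst case over bounded tables and starting partitions.
- **Failure from the default start.** For $k\le n^{1/13-\Omega(1)}$, CCE fails on every bounded table of constant variance. For width much larger than $\log n$, it can keep its random starting partition even when $k=n^{0.99}$ (Theorem 2).
- **A guarantee for general least squares.** Theorem 3 gives a weaker error floor for every design matrix of full column rank.

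## 2 Background and Related Work

A compressed table can be written as $HM$, with $H$ sparse and $M$ small. The Hashing Trick (Weinberger et al., 2009) fixes $H$ at random. CCE learns half of its columns.

**Dense CCE** (Tsang and Ahle, 2023) replaces the clusters by the full previous iterate and the Count Sketch by a Gaussian matrix. It converges linearly, as do the related methods of Gower and Richtárik (2015). Our lower bounds leave that theorem intact, but rule out its extension to convergence of sparse CCE to an optimal codebook. We know of no earlier analysis of the sparse algorithm.

**Projected gradient with $k$-means** (Roulet et al., 2015) recovers clustered regression coefficients under a restricted isometry condition. It clusters after a full gradient step, which CCE never forms.

**Compressed iterates** (Khaled and Richtárik, 2019) give linear convergence to a neighborhood of the optimum, provided the compression is unbiased. The $k$-means step is biased and depends on the sketch.

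**PV-Tuning** (Malinovskii et al., 2024) is motivated by the observation that updates smaller than the quantization step are rounded away. That mechanism also drives our lower bounds. Here it must survive a globally optimal redesign of the codebook in every round.

**Lloyd's algorithm in high dimension** can stop at almost any partition (Lederman et al., 2026). That is a failure of local search. In Theorem 2(b) the random partition is the unique global optimum of each clustering problem that CCE poses.

**Ideas we borrow.** Lemma 7(a,b) is a finite version of the argument of Graf, Luschgy and Pagès (2008) for optimal quantizers. Lemma 4 uses Maurey's (1979) martingale for permutations. Theorem 2(a) was suggested by the limits on finite-memory learning found by Hellman and Cover (1970), since an ID remembers only its cluster label.

## 3 Sparse CCE Above and Below the Threshold

We write $|x|$ for the Euclidean norm, $\|V\|$ for the Frobenius norm and $\|V\|_\infty$ for the largest row norm. Let $T^*\in\mathbb R^{n\times d}$ minimize $\|XT-Y\|$. A partition of the IDs is identified with its indicator matrix $A\in\{0,1\}^{n\times k}$.

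A Count Sketch $C\in\{-1,0,1\}^{n\times k}$ has independent rows, each uniform on $\{\pm e_1,\dots,\pm e_k\}$. The IDs with row $\pm e_l$ form a *bucket*, which consists of two *signed buckets*.

> **Sparse CCE** (Algorithm 2 of Tsang and Ahle). Start from a partition $A_1$. For $t=1,2,\dots$:
> 1. Draw a fresh Count Sketch $C_t$.
> 2. Let $T_t$ minimize $\|XT-Y\|$ over tables $T=[A_t\mid C_t]M$.
> 3. Let $A_{t+1}$ be an optimal $k$-means partition of the rows of $T_t$.

The original pseudocode obtains $A_1$ by clustering the zero table, so all partitions tie. We call two choices the *default starts*: a single cluster, and the uniformly random hash used in the practical implementation.

In Theorems 1 and 2 we assume $X^\top X=I$ and $\|T^*\|_\infty\le1$. Up to scaling, this covers one-hot data with equally frequent IDs, and it is the case in which the dense guarantee is strongest. Put
$$\mathrm{err}_t=\frac{\|T_t-T^*\|^2}{n},\qquad \theta=\frac{n}{k^{1+2/d}}.$$
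We say that a statement *persists* if, with probability $1-o(1)$, it holds for all $t\le\exp(L/2)$. The parameter $L$ is specified in each theorem.

**Theorem 1.**

(a) *If $4\le k\le c_0n/\log^3n$, then for every table and every start,*
$$\mathrm E[\mathrm{err}_t]\le\Big(1-\frac{k}{12n}\Big)^{t}+O\Big((\theta d\log n)^{\frac{d+2}{d+4}}\Big).$$
*Here $c_0>0$ and the implied constant are absolute.*

*Now fix $d$ and $\alpha$. Let $k=\lfloor n^\alpha\rfloor$ and $L=n^\zeta$, where $\zeta>0$ is any sufficiently small constant.*

(b) *Let $0<\alpha<\frac d{d+2}$. For every start with $k$ clusters of sizes in $[n/2k,\,2n/k]$, there is a table with at most $2d$ distinct rows for which $A_t=A_1$ and $\mathrm{err}_t\ge1-O(L^4/\theta)=1-o(1)$ persist.*

(c) *Let $\frac d{d+2}<\alpha<\frac d{d+1}$. There are a start and a table with $o(k)$ distinct rows for which $\mathrm{err}_t\ge L^{-O(1)}\theta^{\frac{d+2}{d+4}}$ persists.*

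Post-training $k$-means has zero error on the tables in (b) and (c). For $d=1$, the threshold is $n^{1/3}$, the floor is $(n/k^3)^{3/5}$, and the table in (b) has entries $\pm1$.

These lower bounds choose the table and the start together. The next two do not.

**Theorem 2.** *Let $k=\lfloor n^\alpha\rfloor$.*

(a) *Fix $d$ and $0<\alpha<1/13$, and take $L=n^\zeta$ as above. Let $T^*$ be any table whose rows have variance $\Omega(1)$. From either default start, it persists that every row of $T_t$ is within $O(L^9\sqrt{k^{13}/n})=o(1)$ of the mean row of $T^*$.*

(b) *Fix $0<\alpha<1$. Let $d=n^{o(1)}$ and $\log(nd)\le L=o(d)$. Draw the rows of $T^*$ independently and uniformly from $\{\pm e_1,\dots,\pm e_d\}$, and start from an independent random hash. Then $A_t=A_1$ and $\mathrm{err}_t=1-O(k/n)$ persist.*

Finally, we drop the assumptions on $X$ and $T^*$.

**Theorem 3.** *Let $X$ have full column rank and extreme singular values $\sigma_{\max},\sigma_{\min}$. Put $\gamma=\sigma_{\min}^2/(2\sigma_{\max}^2+\|X\|^2/k)$. For every $Y$ and every start,*
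$$\sqrt{\mathrm E\|X(T_t-T^*)\|^2}\le\left[(1-\gamma)^{t/2}+O\left(\frac{\sigma_{\max}}{\gamma\,\sigma_{\min}}\Big(\frac{\log n}{k}\Big)^{1/d}\right)\right]\|XT^*\|.$$

The proofs are in the Appendix.

## 4 Conclusion

To guarantee a given accuracy, CCE needs a codebook that grows polynomially with the vocabulary. Post-training quantization does not.

The threshold also gives a reason to split embeddings into narrow blocks, which Tsang and Ahle found helpful in practice. When $X^\top X=I$, the blocks evolve independently. Widths $16$, $4$ and $1$ then have thresholds $n^{8/9}$, $n^{2/3}$ and $n^{1/3}$. Real click data has very uneven frequencies, so these figures are not predictions for their experiments.

## A What we could not prove

For fixed $d$, we expect $d/(d+2)$ to be the threshold exponent from the default starts too. We only prove that it lies between $1/13$ and $d/(d+2)$. We also do not determine the error floor for $k\ge n^{d/(d+1)}$. All results concern exact training, exact $k$-means and fully random signed hashing.

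## B Proof of the main theorem: the upper bound

Consider one round with $X^\top X=I$. Let $P$ and $P'$ be the orthogonal projections onto the column spaces of the current partition $A$ and the next partition $A'$. Write
$$c=PT^*,\qquad r=T^*-c,\qquad v=\|r\|^2/n,\qquad \varepsilon=k^{-1/d}.$$
The residual $r$ sums to zero on every cluster, $\|r\|_\infty\le2$ and $v\le1$. Note that $\theta=n\varepsilon^2/k=n\varepsilon^{d+2}$.

The trained table is $z=c+u$, where $u$ is the projection of $r$ onto the column space of $[A\mid C]$. Its error is $v-\|u\|^2/n$. The rounding made by $k$-means is $F=P'z-z$.

**Proof of Theorem 1(a).** Put $\psi=\theta d\log n$ and $p=d/(2d+4)$. The claim is trivial unless $\psi<1$, which implies $d\le n$. The next value $v'$ satisfies
$$nv'\le\|T^*-P'z\|^2=\|r-u-F\|^2\le nv-\tfrac12\|u\|^2+3\|F\|^2+2|\langle r,F\rangle|.$$

Lemma 5 gives $\mathrm E\|u\|^2\ge kv/3$. Outside an event of probability $O(n^{-3})$, Lemma 6 with $L=3\log(nd)$ gives $\|z\|_\infty\le2$, and Lemma 4 bounds the last two terms. On the exceptional event, $nv'+\|u\|^2/2\le2n$, which contributes $O(n^{-2})=O(k\theta)$. Hence
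$$\mathrm E[v'\mid A]\le v-\frac kn\Big(\frac v6-O(\sqrt\psi\,v^p)-O(\theta)\Big).$$

Since $p<1/2$, Young's inequality bounds the middle term by $v/12+O(\psi^{1/(2-2p)})$. Also $1/(2-2p)=(d+2)/(d+4)$ and $\theta\le\psi<1$. Therefore
$$\mathrm E[v'\mid A]\le\Big(1-\frac k{12n}\Big)v+\frac kn\,O\big(\psi^{\frac{d+2}{d+4}}\big).$$
Iterate this bound, and apply Lemma 5 to the last training step. ∎

The key estimate is that the rounding is nearly orthogonal to the residual.

**Lemma 4.** *With probability $1-O(n^{-3})$, if $\|z\|_\infty\le2$ then $\|F\|^2=O(k\theta)$ and $|\langle r,F\rangle|=O(k\sqrt\psi\,v^p+k\theta)$.*

*Proof.* **Size of the rounding.** Put $\varepsilon_1=96\varepsilon$. By Lemma 7(a,b), at most $n(\varepsilon_1/\tau)^{d+2}$ rows of $F$ are longer than $\tau$. Split $F=F^{\le}+F^{>}$ into its rows of length at most $\tau$ and the others. Integrating the tail gives
$$\|F^>\|^2\le3n\varepsilon_1^{d+2}\tau^{-d}.$$
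Taking $\tau=\varepsilon_1$ proves the first claim. For the second, assume $v>0$ and take $\tau=\varepsilon_1v^{-1/(d+2)}$. Then
$$\|r\|\,\|F^\le\|_\infty+\|F^>\|\,\|r\|_\infty=O(\sqrt{k\theta}\,v^p).\tag{1}$$

**Counting the possible roundings.** Generate $C$ as $\Pi C^0$, where $C^0$ is a Count Sketch and $\Pi$ is an independent uniform permutation within each cluster. Fix $C^0$. Let $\mathcal F$ contain all optimal $k$-means roundings of all tables $[A\mid C^0]M$ with rows of length at most $2$. This set does not depend on $\Pi$, and its members satisfy (1). Since $\Pi A=A$, the actual rounding lies in $\Pi\mathcal F$.

When the $k$-means cost is positive, every point has a unique nearest center. Otherwise, moving a tied point and recomputing centroids would lower the cost. So the partition is determined by the signs of at most $nk^2$ quadratics in $3kd$ variables, namely the entries of $M$ and of the centers.

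Any $m$ quadratics in $q\ge2$ variables have at most $(100m)^q$ sign patterns (Matoušek, 2002, Theorem 6.2.1). Thus $n^{O(kd)}$ partitions occur. For each partition, the roundings lie in a subspace of dimension at most $2kd$ and have norm at most $2\sqrt n$. Hence $\mathcal F$ contains an $n^{-2}$-net of size $n^{O(kd)}$.

**Concentration.** For fixed $V$ and $W$,
$$\Pr\big[|\langle V,\Pi W\rangle-\mathrm E\langle V,\Pi W\rangle|\ge x\big]\le2\exp\Big(-\frac{x^2}{32\|V\|^2\|W\|_\infty^2}\Big).\tag{2}$$
To see this, order the rows so that $|V_1|\ge|V_2|\ge\cdots$ and reveal their partners in turn. Exchanging the partner of row $i$ with that of a later row changes the sum by at most $4|V_i|\|W\|_\infty$. This bounds the martingale increments, and Azuma's inequality gives (2).

For a net point $F_0$, we have $\mathrm E\langle r,\Pi F_0\rangle=0$, because $r$ sums to zero on each cluster. Apply (2) to $(r,F_0^\le)$ and, with $\Pi^{-1}$, to $(F_0^>,r)$. By (1) and a union bound, all net points satisfy
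$$|\langle r,\Pi F_0\rangle|=O\big(\sqrt{kd\log n}\,\sqrt{k\theta}\,v^p\big).$$
Passing from the net to $\mathcal F$ adds at most $n^{-3/2}\le k\theta$. ∎

### B.1 Technical lemmas

**Lemma 5.** *Let $X$ and $\gamma$ be as in Theorem 3. For any fixed table $q$ in the column space of $A$, the trained table satisfies $\mathrm E\|X(T^*-z)\|^2\le(1-\gamma)\|X(T^*-q)\|^2$. If $X^\top X=I$ and $k\le n$, then $\gamma\ge k/3n$.*

*Proof.* Let $\Sigma=X^\top X$, $w=\Sigma(T^*-q)$ and $\Lambda=2\sigma_{\max}^2+\|X\|^2/k$. Averaging over signs gives $\mathrm E[CC^\top]=I$ and
$$\mathrm E[CC^\top\Sigma CC^\top]=\Sigma+\tfrac1k\big((\operatorname{tr}\Sigma)I+\Sigma-2\operatorname{diag}\Sigma\big)\preceq\Lambda I.$$
So the candidate $q+CC^\top w/\Lambda$ lowers the expected loss by at least $\|w\|^2/\Lambda\ge\gamma\|X(T^*-q)\|^2$. ∎

**Lemma 6.** *Let $L\ge\log(nd)$, and suppose $\eta=L\sqrt{k/n}$ is below a small absolute constant. Put $\tilde g=(k/n)C^\top r$. With probability at least $1-\exp(-L)$:*

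(a) *Every signed bucket has size $(1\pm O(\eta))n/2k$, and $\|PC\|_{\rm op}=O(L)$.*

(b) $\|\tilde g\|_\infty=O(\sqrt{Lvk/n}+Lk/n)$.

(c) *We have $u=(I-P)Cg$ with $g=W\tilde g$ and $\|W-I\|_{\rm op}=O(\eta)$. The rows of $W$ have $\ell_1$ norm $O(\log n)$, or $O(1)$ if $\eta=n^{-\Omega(1)}$. In particular, $\|u\|_\infty=O(\log n)\|\tilde g\|_\infty$.*

*Proof.* We use matrix Bernstein (Tropp, 2012, Theorem 1.6). Suppose independent centered $p\times q$ matrices $Z_i$ have operator norm at most $b$, and both $\sum\mathrm EZ_iZ_i^\top$ and $\sum\mathrm EZ_i^\top Z_i$ have operator norm at most $V$. Then
$$\Pr\big[\|\textstyle\sum Z_i\|_{\rm op}\ge x\big]\le(p+q)\exp\big(-x^2/(2V+2bx/3)\big).$$

The bucket sizes follow from the scalar case. If $U$ is an orthonormal basis for the columns of $A$, then $U^\top C$ is such a sum with $b=V=1$. This gives (a). Each row of $C^\top r$ is such a sum with $b=2$ and $V=nv/k$. This gives (b).

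For (c), the normal equations are $C^\top(I-P)Cg=C^\top r$. Put $D=C^\top C$ and $N=D^{-1}C^\top PC$. By (a), $\|N\|_{\rm op}=O(\eta^2)$, so
$$W=\sum_{j\ge0}N^j\,(n/k)D^{-1}.$$
The rows of $D^{-1}C^\top$, $P$ and $C$ all have $\ell_1$ norm one. Hence the rows of $N^j$ have $\ell_1$ norm at most $\min(1,\sqrt k\,\|N\|_{\rm op}^j)$. Summing over $j$ finishes the proof. ∎

The *gain* of a location $x$ on a set $I$ of IDs is the saving from an extra center there, $\sum_{i\in I}(|F_i|^2-|z_i-x|^2)_+$. Unless stated otherwise, $I$ contains all IDs.

**Lemma 7.** *Consider an optimal $k$-means solution with $k\ge4$ and $\|z\|_\infty\le2$.*

(a) *No gain exceeds the increase in cost from deleting any one center. In particular, no gain exceeds $512\theta$.*

(b) *If all gains on $I$ are at most $\lambda$, then at most $\lambda(12/\rho)^{d+2}$ IDs in $I$ have $|F_i|>\rho$.*

(c) *Suppose the IDs are divided into groups. The rows of group $G$ lie within $\delta$ of an anchor, whose distance from all other anchors is at least $s_G\ge20\delta$. Call $G$ served if a center lies within $s_G/4$ of its anchor. Then served groups share no center, and the anchor of an unserved group has gain $\Omega(|G|s_G^2)$ on $G$.*

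*Proof.* (a) If a gain were larger, moving the deleted center to that location would lower the cost. For the second claim, assume the cost is positive. At least $k/2$ clusters have at most $2n/k$ points. By a volume bound, two of their centroids are within $16\varepsilon$. Deleting one costs at most $(2n/k)(16\varepsilon)^2=512\theta$.

(b) We may assume $\rho\le4$. Cover the ball of radius $2$ by $(12/\rho)^d$ balls of radius $\rho/2$. Each ID in question contributes at least $3\rho^2/4$ to the gain of the midpoint of its ball.

(c) A served group only uses centers within $s_G/4+2\delta<s_G/2$ of its anchor. Every point of an unserved group has $|F_i|\ge s_G/4-\delta$. ∎

## C Proof of the main theorem: the lower bounds

In each case we give a property of the partition that one round preserves with probability $1-O(\exp(-L))$. A union bound then shows that it persists. Constants may now depend on $d$ and $\alpha$.

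**Proof of Theorem 1(b).** Put $\sigma=\sqrt{k/n}$. Choose $k$ points of a grid with spacing $L^2\sigma$, all within $O(L^2\sigma/\varepsilon)=O(L^2/\sqrt\theta)=o(1)$ of the origin. Fill each starting cluster with rows from $\{\pm e_1,\dots,\pm e_d\}$ so that its mean is within $O(k/n)$ of its own grid point.

Lemma 6 gives $\|u\|_\infty\le\delta:=L\sigma$. Apply Lemma 7(c) with the old clusters as groups and their means as anchors. Suppose $j$ groups are unserved, and compare costs with the old partition.

- Each unserved group pays an extra $\Omega((n/k)L^4\sigma^2)$.
- A served group that uses one center saves nothing.
- At most $j$ served groups use several centers, and each saves at most $(2n/k)L^2\sigma^2$.

Optimality forces $j=0$. Each group then has exactly one center, so $A'=A$. Finally, $z$ is an orthogonal projection of $T^*$, so its error is $1-\|z\|^2/n=1-O(L^4/\theta)$. ∎

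For part (c), most IDs will already be represented perfectly. The sketch adds noise to their rows, and $k$-means spends its spare centers on that noise.

**Proof of Theorem 1(c).** Set
$$b=3d+9,\qquad v_0=L^{-2b}\theta^{\frac{d+2}{d+4}},\qquad \sigma=\sqrt{v_0k/n}=L^{-b}\theta^{-\frac1{d+4}}\varepsilon,\qquad \delta=L\sigma.$$
Write $x\ll y$ if $y/x$ exceeds a fixed positive power of $n$ for all small $\zeta$. The range of $\alpha$ gives
$$k/n\ll\varepsilon\ll\sigma\ll1,\qquad k/n\ll\theta\ll v_0\ll1.$$

**The table.** There are two kinds of groups.

- A *light* group has $m\asymp L^{-b}\theta/\sigma^2\gg1$ IDs. Its rows are its anchor plus the vectors $\pm e_a/2$, each used equally often. The number of light groups is of order $v_0n/m\asymp L^{-3b}(L^b\sigma)^{-d}$. Their anchors fit on a grid with spacing $L^b\sigma$, within $1/8$ of $-e_1/4$.
- The other $n-o(n)$ IDs form $H\asymp(L^2\sigma)^{-d}$ *heavy* groups of nearly equal size. Their rows equal their anchors. These lie on a grid with spacing $L^2\sigma$, within $1/8$ of $e_1/4$.

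We have $1\ll H\ll k$, and the table has $o(k)$ distinct rows.

The property we preserve is that *each light group is a cluster, and every other cluster lies inside a heavy group*. Under this property, $c_i$ is the anchor of $i$ and $v\asymp v_0$. Lemma 6 gives $\|u\|_\infty,\|\tilde g\|_\infty\le\delta$. So the error is at least $v-\delta^2=\Omega(v_0)$, as required.

**No groups merge.** By Lemma 7(c), an unserved light group gives gain $\Omega(L^b\theta)$. An unserved heavy group gives gain $\Omega((n/H)L^4\sigma^2)\gg\theta$. Both contradict Lemma 7(a). Hence each new cluster lies inside one group.

**The noise is spread out.** Put $\rho=\varepsilon/L^3$ and $\tilde z=c+C\tilde g$. We claim that, with probability $1-O(\exp(-L))$,
$$\text{every ball of radius }2\rho\text{ contains }\tilde z_i\text{ for only }O(n/(kL))\text{ IDs of each heavy group.}\tag{3}$$

The matrix $\tilde g$ depends only on the light IDs. Condition on their buckets. By Chernoff's bound, each bucket receives $\Theta(v_0n/k)$ residuals along each axis. The entries of $\tilde g$ are then independent sums of that many random signs, scaled by $k/2n$. Since $\rho\ge k/n$, each entry falls in a given interval of length $\rho$ with probability $O(\rho/\sigma)$.

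Cover the ball of radius $\delta$ by $n^{O(1)}$ grid cubes of side $\rho$. The expected number of the vectors $\pm\tilde g_l$ in a cube is $O(k(\rho/\sigma)^d)=O(H/L)$. Since $H\gg1$, Chernoff's bound gives this estimate for all cubes at once.

Now reveal the rows of $C$ for the heavy IDs. Each of the $O(n/H)$ IDs in a group has its noise in a given cube independently with probability $O(H/(kL))$. Another Chernoff bound proves (3).

**No light group splits.** Suppose one does. Replacing its centers by its anchor costs at most $m\delta^2=O(L^{2-b}\theta)$ and frees a center. So all gains on the heavy IDs are at most this amount. By Lemma 7(b), only $O(nL^{2-b+3(d+2)})=O(n/L)$ heavy IDs have $|F_i|>\rho$.

By Lemma 6,
$$\|z-\tilde z\|\le\|C(g-\tilde g)\|+\|PCg\|=O(L\sqrt k\,\delta).$$
So only $O(L^2k\delta^2/\rho^2)=O(k/\theta)=o(n)$ IDs have $|z_i-\tilde z_i|>\rho$.

Thus at least $n/2$ heavy IDs have $\tilde z_i$ within $2\rho$ of their center. Some cluster contains $n/2k$ of them, and it lies in one heavy group. This contradicts (3). ∎

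## D Proofs for the default starts

**Proof of Theorem 2(a).** Let $y$ be $T^*$ with its mean row subtracted, and write $y_a(S)=\sum_{i\in S}y_{ia}$. Put
$$\sigma=\sqrt{k/n},\qquad \delta=L\sigma,\qquad m=\frac n{k^4L^5},\qquad \beta=\frac{L\sqrt k}{m^{3/2}}.$$
We preserve two properties:

1. Every nonempty cluster has at least $m$ IDs.
2. For every coordinate $a$ and every union $S$ of clusters, $y_a(S)\le\beta|S|(n-|S|)$.

Apply property 2 to a cluster and its complement. This shows that every cluster mean of $y$ has length $O(\beta n)=O(L^{8.5}\sqrt{k^{13}/n})$. Lemma 6 gives $\|u\|_\infty\le\delta$, so the theorem follows.

A *cell* is the intersection of a cluster $J$ with a signed bucket. The table $z$ is constant on cells. By property 1 and Bernstein's inequality, with probability $1-O(\exp(-L))$, every cell has size $\Theta(|J|/k)$ and residual sum $O(\sqrt{L|J|/k})$.

**Property 2 holds for every union of cells.** Let $I$ be a union of cells of $J$. Since $r_a(I)=-r_a(J\setminus I)$,
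$$|r_a(I)|\le O\big(\sqrt{Lk/|J|}\big)\min(|I|,|J|-|I|)\le\beta|I|(|J|-|I|).$$

Given any union $S$ of cells, form a random union $R$ of old clusters by including each $J$ independently with probability $|S\cap J|/|J|$. Then $\mathrm E|R|=|S|$ and $\operatorname{Var}|R|=\sum_J|S\cap J|\,|J\setminus S|$. Therefore
$$y_a(S)=\mathrm E\,y_a(R)+\sum_Jr_a(S\cap J)\le\beta\,\mathrm E\big[|R|(n-|R|)\big]+\beta\operatorname{Var}|R|=\beta|S|(n-|S|).$$

The single-cluster start has both properties. This calculation shows that a random hash has them too, since its clusters are unions of cells of the single cluster.

**Some location has gain $\Omega(Lm\delta^2)$.** The cluster means of $y$ are $o(1)$, so some coordinate $a$ has $\sum_ir_{ia}^2=\Omega(n)$. Condition on the buckets. By Bernstein's inequality, each receives $\Omega(n/k)$ of this sum.

Put $\rho=\sigma/(kL)$. The numbers $\tilde g_{la}$ are independent. By the Berry–Esseen theorem, each falls in a given interval of length $8\rho$ with probability $O(\rho/\sigma+\sigma)=O(1/(kL))$.

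Call $l$ *crowded* if $|\tilde g_{la}|$ is within $4\rho$ of zero or of an earlier $|\tilde g_{l'a}|$. Given the earlier values, this has probability $O(1/L)$. So fewer than $k/4$ indices are crowded, except with probability $2^kO(1/L)^{k/4}\le\exp(-L)$.

Lemma 6 gives $\|g-\tilde g\|=O(L^2\sigma^2\sqrt k)=o(\rho)$. Hence at least $3k/2$ of the vectors $\pm g_l$ are pairwise more than $2\rho$ apart.

The cells of the largest cluster sit at a common translate of these vectors, and each has $\Omega(n/k^2)$ IDs. One of them is farther than $\rho$ from all $k$ centers. Its location has gain $\Omega(n\rho^2/k^2)=\Omega(Lm\delta^2)$.

In particular the cost is positive, so nearest centers are unique and the new clusters are unions of cells. Property 2 is therefore preserved.

**Property 1 is preserved.** Suppose a new cluster $U$, with center $\mu$, has fewer than $m$ IDs. Put $s=\max_{i\in U}|F_i|$.

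Each $i\in U$ shared its old cluster with some $i'\notin U$, and $|z_i-z_{i'}|\le2\delta$. The center of $i'$ is at least as close to $z_{i'}$ as $\mu$ is, so it lies within $|F_i|+4\delta$ of $z_i$. Deleting $\mu$ thus costs at most $m(8s\delta+16\delta^2)$. By Lemma 7(a), no gain is larger.

If $s\le20\delta$, this contradicts the gain found above. If $s>20\delta$, consider the old cluster of the farthest point of $U$. All its points are at least $s-2\delta$ from every center. Its mean has gain at least
$$m\big((s-2\delta)^2-\delta^2\big)>m(8s\delta+16\delta^2),$$
which is again a contradiction. ∎

**Proof of Theorem 2(b).** Put $w=n/k$. Constants in this proof do not depend on $d$. We show that one round leaves the starting partition unchanged with probability $1-O(\exp(-L))$.

**The code words are nearly orthonormal.** Condition on the start, the buckets and the axis of each row. By Chernoff's bound, each cluster and each bucket has $(1+o(1))w/d$ IDs on each axis. Also, each cluster meets each bucket in $o(w)$ IDs.

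The entries of $A^\top T^*$ and $C^\top T^*$ are now independent sums of random signs. Since $L=o(d)$, Bernstein's inequality for subexponential variables shows that their $2k$ rows have squared norms $(1+o(1))w$ and inner products $o(w)$.

In particular $\|c\|_\infty=O(w^{-1/2})$. Matrix Bernstein then gives $\|C^\top c\|_\infty=O(\sqrt L)=o(\sqrt w)$. So the same estimates hold with $C^\top r$ in place of $C^\top T^*$. Lemma 6(c) transfers them from $\tilde g$ to $g$, because $\|W-I\|_{\rm op}=o(1)$ and the rows of $W$ have bounded $\ell_1$ norm.

Scale all tables by $\sqrt w$. For some $\xi=o(1)$, the Gram matrix of the $k$ cluster means and the $k$ rows of $g$ is entrywise within $\xi$ of the identity. Choose $\xi$ so that each cluster also meets each bucket in at most $\xi w$ IDs.

**Comparing partitions.** The $k$-means step maximizes $\|P'z\|^2$. For any partition with at most $k$ parts,
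$$\|P'z\|^2-\|Pz\|^2=-\|(I-P')c\|^2-2\langle(I-P')c,u\rangle+\|P'u\|^2.\tag{4}$$

For a new cluster $S$, let $\pi_S$ list the proportions of the old clusters in $S$. Put $B=(I-P')A$ and
$$\Delta=\|B\|^2=\sum_S|S|(1-|\pi_S|^2).$$
The rows of $B$ have $\ell_1$ norms at most $2$, and these norms sum to $2\Delta$. Each $u_i$ combines the rows of $g$ with coefficients of $\ell_1$ norm at most $2$. So the first two terms of (4) total at most $-(1-12\xi)\Delta$.

We claim that $\|P'u\|^2\le(\frac12+o(1))\Delta$. Put $x_S=(I-P)\mathbf 1_S$. Since $\operatorname{tr}P'\le k=\operatorname{tr}P$,
$$\Delta\ge(1-o(1))\,w\operatorname{tr}\big((I-P')P\big)\ge(1-o(1))\,w\sum_S\frac{|x_S|^2}{|S|}.\tag{5}$$
Also $\|P'u\|^2=\sum_S|g^\top C^\top x_S|^2/|S|$. Using $\|x_S\|_1=2|x_S|^2\le2|S|$, we get
$$|g^\top C^\top x_S|^2\le|C^\top x_S|^2+4\xi|S|\,|x_S|^2.\tag{6}$$
Let $\phi=\xi^{1/3}$.

*Case $|S|>w/\phi$.* The right side of (6) is at most $2w|S|+4\xi|S|^2=o(|S|^2)$. Such a cluster contributes at least $|S|/2$ to $\Delta$. So these clusters contribute $o(\Delta)$ to $\|P'u\|^2$.

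*Case $|S|\le w/\phi$.* The last term of (6) is $o(w)|x_S|^2$. At most $2/\phi^2$ old clusters have more than a $\phi$ fraction of their IDs in $S$. Let $x'$ be the restriction of $x_S$ to these clusters, and let $S'$ be the part of $S$ outside them. Then
$$x_S=x'+\mathbf 1_{S'}-P\mathbf 1_{S'},\qquad |P\mathbf 1_{S'}|^2\le\phi|S'|,\qquad (1-\phi)|S'|\le|x_S|^2.$$

Each bucket meets the support of $x'$ in at most $2\phi w$ IDs, so $|C^\top x'|^2\le2\phi w|x_S|^2$. Next, $|C^\top P\mathbf 1_{S'}|^2\le2\phi w|S'|$. Finally, $C^\top\mathbf 1_{S'}$ has $\ell_1$ norm at most $|S'|$, and its entries are bounded by the size of a signed bucket. Its squared norm is therefore at most $(\frac12+o(1))w|S'|$.

Together these bound (6) by $(\frac12+o(1))w|x_S|^2$. The claim now follows from (5).

Thus (4) is negative unless $\Delta=0$, which forces $P'=P$. Before scaling, all rows of $z$ have length $O(w^{-1/2})$, so the error is $1-O(k/n)$. ∎

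## E Proof for general least squares

**Proof of Theorem 3.** We first show that every table $z$ satisfies
$$\|P'z-z\|\le\varepsilon_0\|z\|,\qquad \varepsilon_0=O\big((\log n/k)^{1/d}\big).$$
Let $J=\lceil\log_2\sqrt n\rceil+1$. The bound is trivial for $k<J$, so put $N=\lfloor k/J\rfloor\ge1$. The unit ball has a $3N^{-1/d}$-net of at most $N$ points. Scale it to each radius $2^j\|z\|/\sqrt n$, for $0\le j<J$. This uses at most $k$ centers and approximates each row within $3N^{-1/d}\max(2|z_i|,\|z\|/\sqrt n)$. Squaring and summing proves the bound.

Since $XT_t$ is an orthogonal projection of $XT^*$, we have $\|T_t\|\le\|XT^*\|/\sigma_{\min}$. Let $a_t=(\mathrm E\|X(T_t-T^*)\|^2)^{1/2}$. Apply Lemma 5 with $q$ equal to the $k$-means approximation of $T_t$. By the triangle inequality,
$$a_{t+1}\le\sqrt{1-\gamma}\,\Big(a_t+\frac{\sigma_{\max}}{\sigma_{\min}}\,\varepsilon_0\|XT^*\|\Big).$$
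Taking $q=0$ in the first round gives $a_1\le\sqrt{1-\gamma}\,\|XT^*\|$. The theorem follows from $\sum_{j\ge0}(1-\gamma)^{j/2}\le2/\gamma$. ∎
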